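\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{parskip}

\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\s{\sigma}
\def\e{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Sharp Inertia Threshold for Parallel Dynamics on the Gaussian Lattice Gas and on Zero-Field Gaussian Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reversible probabilistic cellular automaton with inertia $q$ that Scoppola and Troiani applied to the Gaussian mean field lattice gas on $N$ sites. We prove that, at every fixed positive temperature, the expected total variation distance between its equilibrium measure and the Gibbs measure is of order $\min\{1,\sqrt N e^{-q}\}$. The same holds for Ising spin glasses in zero field with independent centered Gaussian couplings whose total variance per site is bounded above and below. This includes the Sherrington--Kirkpatrick model and the Edwards--Anderson model in any dimension. For the lattice gas the main step is to show that the number of particles has fluctuations of order at most $\sqrt N$ at every fixed positive temperature. The results concern equilibrium and not mixing times.
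\end{abstract}

\section{Introduction}

This paper is about the equilibrium measure of a parallel dynamics for the Hamiltonian
\begin{equation}\label{ham}
H(\eta)=\sum_{i,j=1}^N A_{ij}\eta_i\eta_j ,
\end{equation}
where $A$ is symmetric and the $A_{ij}$, $i\le j$, are independent centered Gaussian variables with variances $v_{ij}=v_{ji}$. We treat two cases.
\begin{itemize}
\item[(LG)] The \emph{Gaussian mean field lattice gas} of \cite{ST}, or Gaussian unconstrained binary quadratic program. Here $\eta\in\{0,1\}^N$ and $A=(J+J^T)/(2\sqrt N)$, with $J_{ij}$ i.i.d.\ standard Gaussian.
\item[(SG)] \emph{Gaussian spin glasses in zero field}. Here $\eta\in\{-1,1\}^N$ and, for a fixed $\rho>0$ and all $i$,
$$\sum_{j\ne i}v_{ij}\ge\rho,\qquad \sum_j v_{ij}\le1 .$$
\end{itemize}
The second case contains the Sherrington--Kirkpatrick (SK) model and the Edwards--Anderson model in a box or torus of any dimension. The bound $\sum_jv_{ij}\le1$ holds in (LG) too.

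Given $\beta>0$ and an inertia $q\ge0$, put
$$H(\eta,\tau)=\beta\sum_{i,j}A_{ij}\eta_i\tau_j+q\sum_i\mathbf 1\{\eta_i\ne\tau_i\}.$$
The chain that jumps from $\eta$ to $\tau$ with probability proportional to $e^{-H(\eta,\tau)}$ is a probabilistic cellular automaton (PCA): all sites are updated at once and independently. Its reversible measure and the Gibbs measure are
$$\pi(\eta)\propto\sum_\tau e^{-H(\eta,\tau)},\qquad \pi_G(\eta)\propto e^{-\beta H(\eta)} .$$
One step from a Gibbs sample changes on average a number of sites of order $Ne^{-q}$. A small $q$ therefore makes the dynamics more parallel, while a large $q$ should bring $\pi$ close to $\pi_G$. Scoppola and Troiani \cite{ST} base their search for the minima of the lattice gas on the approximation $\pi\approx\pi_G$ at low temperature, which they leave as a heuristic.

The approximation is known in other settings. Dai Pra, Scoppola and Scoppola \cite{DSS} proved that the total variation distance $\|\pi-\pi_G\|$ vanishes when $Ne^{-2q}\to0$ (in our normalization), under a Dobrushin uniqueness condition. Procacci, Scoppola and Scoppola \cite{PSS} treated the two-dimensional Ising ferromagnet at low temperature. In (LG) and in the SK model $\sum_j|A_{ij}|$ is of order $\sqrt N$, so Dobrushin's condition fails at every fixed $\beta$. Conditions on $q$ under which the PCA finds ground states for arbitrary couplings are given in \cite{HKKS,FK}.

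We determine the order of the distance at all temperatures. The letter $E$ stands for the average over $A$.

\begin{theorem}\label{main}
Fix $\beta>0$ and consider (LG) or (SG). There are $c,C,N_0>0$, depending only on $\beta$ (and on $\rho$ in (SG)), such that for all $N\ge N_0$ and $q\ge0$
\begin{equation}\label{maineq}
c\,\min\{1,\sqrt N e^{-q}\}\le E\|\pi-\pi_G\|\le C\sqrt N e^{-q}.
\end{equation}
Moreover, along a sequence $q_N\ge0$, we have $E\|\pi-\pi_G\|\to1$ if and only if $\sqrt Ne^{-q_N}\to\infty$.
\end{theorem}

Thus the threshold is at $q=\frac12\log N$, with a window of order one. The two measures agree asymptotically exactly when the PCA changes $o(\sqrt N)$ sites per step. The condition of \cite{DSS} remains sufficient at and below any glass transition of these models, and it is also necessary.

As in \cite{DSS}, the problem is to control the fluctuations of the extensive observable $\log(\pi/\pi_G)$. No decay of correlations is available. We use instead that the disorder, conditioned on a Gibbs sample, has a log-concave law. We take this observation from \cite{BM,BCHIM}, where it is traced to earlier work on the SK model and used to compute free energies. Its consequences are collected in Section~\ref{tools}.

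In (SG) gauge symmetry removes the conditioning. The lattice gas has no such symmetry, and one must control its density on the scale $N^{-1/2}$. We do this in Section~\ref{density}, by comparing its free energy, up to an error $O(1)$, with that of an SK model in a self-consistent random field. Sections~\ref{upper} and~\ref{lower} contain the two bounds of Theorem~\ref{main}. The upper bound is proved for the relative entropy as well.

\section{The disorder seen from a Gibbs sample}\label{tools}

The letters $c,C$ denote positive constants that depend only on $\beta$ and $\rho$ and may change from line to line. We write $\av\cdot$ for the Gibbs average, $\bE=E\av\cdot$ and $\bP$ for the joint law of $(A,\eta)$, and $\bE_\eta$, $\bP_\eta$ for the conditional law of $A$ given $\eta$.

Let $\eta^i$ be $\eta$ with site $i$ flipped, let $D_iF=F(\eta^i)-F(\eta)$, and let $d_i=\eta^i_i-\eta_i$. In both models $1\le|d_i|\le2$ and $d_i\eta_i\le0$. Put
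$$x_i=d_i(A\eta)_i,\qquad x_i'=x_i(\eta^i)=-d_i(A\eta^i)_i,\qquad \Delta_i=D_iH=x_i-x_i' .$$
For $j\ne i$ we have
\begin{equation}\label{flip}
D_ix_j=d_id_jA_{ij},\qquad D_i\Delta_j=2d_id_jA_{ij}.
\end{equation}
With $\delta=e^{-q}\le1$, the sum over $\tau$ gives
\begin{equation}\label{Phi}
\pi(\eta)=\pi_G(\eta)\frac{e^{\Phi(\eta)}}{\av{e^\Phi}},\qquad \Phi=\sum_if(x_i),\qquad f(x)=\log(1+\delta e^{-\beta x}).
\end{equation}
The function $f$ is convex and decreasing, and
\begin{equation}\label{f}
f+|f'|+f''\le C\delta e^{-\beta x},\qquad f\ge-\delta\beta x,\qquad (f')^2\le\beta^2\log(1+\delta^2e^{-2\beta x}).
\end{equation}
The last two bounds follow from $\log(1+\delta y)\ge\delta\log(1+y)$ and $y^2/(1+y)^2\le\log(1+y^2)$, for $y\ge0$.

Write $A_{ij}=\sqrt{v_{ij}}\,z_{ij}$, with $z=(z_{ij})_{i\le j}$ standard Gaussian. Since $\sum_jv_{ij}\le1$, the linear maps $z\mapsto(x_i)_i$ and $z\mapsto(x'_i)_i$ have norm at most $\sqrt8$. The density of $\bP_\eta$ with respect to the law of $z$ is proportional to $\pi_G(\eta)$. It is log-concave, because $H(\eta)$ is linear in $z$ and the logarithm of the partition function is convex.

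We use three known inequalities. If a probability measure $\mu$ has a log-concave density with respect to the standard Gaussian measure $\gamma$, then
\begin{align}
\Var_\mu F&\le\mu(|\nabla F|^2),\label{BL}\\
\mu\big(e^{F-\mu(F)}\big)&\le\mu\big(e^{2|\nabla F|^2}\big),\label{MP}\\
\mu\big(F(z-\mu(z))\big)&\le\gamma(F)\qquad\text{for convex }F.\label{Ha}
\end{align}
The first is the Brascamp--Lieb inequality \cite{BL}. The second is the Maurey--Pisier inequality \cite{P}, carried from $\gamma$ to $\mu$ by Caffarelli's contraction \cite{Ca}. The third is due to Harg\'e \cite{Ha}.

If $\partial_{ij}$ is the derivative in the variable $A_{ij}=A_{ji}$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\bE_\eta[A_{ij}F]=v_{ij}\,\bE_\eta\big[\partial_{ij}F+F\,\partial_{ij}\log\pi_G(\eta)\big],\qquad|\partial_{ij}\log\pi_G(\eta)|\le4\beta .
\end{equation}
Hence $|\bE_\eta A_{ij}|\le4\beta v_{ij}$ and $|\bE_\eta x_i|,|\bE_\eta x_i'|\le8\beta$. By \eqref{Ha}, for every $K$ and all $\eta,i,j$,
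\begin{equation}\label{mom}
\bE_\eta e^{K(|x_i|+|x_i'|+|A_{ij}|)}\le C_K,\qquad\bE_\eta A_{ij}^4\le Cv_{ij}^2 .
\end{equation}
The PCA flips site $i$ with probability $\delta e^{-\beta x_i}/(1+\delta e^{-\beta x_i})$. By \eqref{mom} its mean is of order $\delta$, as claimed in the introduction.

\begin{lemma}\label{oneflip}
Let $|w(t)|+|w'(t)|+|w''(t)|\le Ke^{K|t|}$ and $0\le\lambda\le K$. Let $\Psi$ be $\sum_jw(x_j)$ or $\sum_jw(\Delta_j)$. Then $|\bE_\eta[e^{\lambda\Delta_i}D_i\Psi]|\le C_K$ for all $\eta$ and $i$.
\end{lemma}

\emph{Proof.} The two cases are alike, and we take the first. The term $j=i$ is bounded by \eqref{mom}. For $j\ne i$, by \eqref{flip},
$$\big|D_iw(x_j)-d_id_jA_{ij}w'(x_j)\big|\le8KA_{ij}^2e^{K|x_j|+4K|A_{ij}|}.$$
The linear term contributes $O(v_{ij})$ by \eqref{ibp} and \eqref{mom}. The remainder contributes $O(v_{ij})$ by \eqref{mom} and H\"older's inequality. We then sum over $j$. \qed

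\section{Small fluctuations of the density}\label{density}

This section concerns (LG) only. We write $|\eta|=\sum_i\eta_i$.

\begin{theorem}\label{dens}
For every $\beta>0$ there are $\e,C>0$ and non-random numbers $\alpha_N\in[\frac12,1]$ such that for all $N$
$$E\log\Big\langle\exp\Big(\frac\e N(|\eta|-\alpha_NN)^2\Big)\Big\rangle\le C .$$
In particular $\bE(|\eta|-\alpha_NN)^2\le CN/\e$.
\end{theorem}

\emph{Proof.} The second claim follows from the first by Jensen's inequality, and we may assume that $N$ is large. Put $\s=2\eta-1$ and $b=\beta/4$. For two configurations let $m=\frac1N\sum_i\s_i$, $m'=\frac1N\sum_i\s'_i$ and $R=\s\cdot\s'/N$. The process $X=-\beta H$ has covariance $b^2N(1+m+m'+R)^2$. With $u(m)=2b^2(1+2m)$ this gives
\begin{equation}\label{incr}
\tfrac1NE\big(X(\s)-X(\s')\big)^2=2b^2(1-R^2)+(u(m)+u(m'))(1-R)+2b^2(m-m')^2 .
\end{equation}
At fixed $m\ge-\frac12$ these are the increments of an SK model in a Gaussian field of variance $u(m)$. We therefore introduce, with new independent standard Gaussian variables $J'_{ij}$ and $g_i$, the reference system
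$$Y(\s)=\frac b{\sqrt N}\sum_{i,j}J'_{ij}\s_i\s_j,\qquad\mathcal Z(h,u)=\sum_\s e^{Y(\s)+\sum_i(h+\sqrt u\,g_i)\s_i},$$
and we put $F(h,u)=\frac1NE\log\mathcal Z(h,u)$.

\begin{lemma}\label{ref}
Let $0\le h\le2b/\sqrt\pi$ and $\frac32b^2\le u\le7b^2$. In the reference system:
\begin{itemize}
\item[(i)] $\sum_i\s_i$ and $g\cdot\s$ have fourth central moments at most $CN^2$ under $\bE$;
\item[(ii)] $\partial_uF\ge c$;
\item[(iii)] $\partial_u^2F\le-c$.
\end{itemize}
\end{lemma}

Concavity in the covariance, for Gaussian systems with a transitive symmetry, is \cite[Proposition 5.5]{BCHIM}, where it is derived from the matrix Brascamp--Lieb inequality of \cite{CE}. Part (iii) follows the same idea. We need a strict inequality and a field with non-zero mean, so we give a full proof.

\emph{Proof.} (i) Let $\omega_i$ be independent uniform signs. The substitution $(J'_{ij},g_i,\s_i)\to(\omega_i\omega_jJ'_{ij},\omega_ig_i,\omega_i\s_i)$ turns the fields into $\xi_i=h\omega_i+\sqrt u\,g_i$. It turns the two observables into $\sum_i\omega_i\s_i$ and $u^{-1/2}\sum_i(\xi_i-h\omega_i)\s_i$. The Gibbs measure $G$ now depends only on $z=(J',\xi)$, whose density is proportional to $e^{-U}$, with
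$$U(z)=\frac12|J'|^2+\sum_i\Big(\frac{\xi_i^2}{2u}-\log\cosh\frac{h\xi_i}u\Big).$$
Since $h^2/u\le8/(3\pi)<1$, we have $\nabla^2U\ge\kappa$ for a constant $\kappa>0$. The law of $z$ is invariant under gauge transformations, and these act transitively on the configurations.

Given $(z,\s)$ the $\omega_i$ are independent, with means $\tanh(h\xi_i/u)$. So each observable is within $C\sqrt N$, in $L^4$, of a sum $\sum_i\vartheta(\s_i\xi_i)$ with $\vartheta$ odd and $C$-Lipschitz. Given $\s$, the law of $z$ is $\kappa$-uniformly log-concave. By \eqref{MP}, after rescaling, the sum has conditional fourth central moment at most $CN^2$. By gauge symmetry its conditional law does not depend on $\s$. This proves (i).

(ii) Let a tilde denote subtraction of the Gibbs average. The heat equation in $\xi$ gives $\partial_uF=\frac1{2N}\bE|\tilde\s|^2$. If $t_i$ is the local field at site $i$, conditioning on the other spins gives $\av{\tilde\s_i^2}\ge\av{\cosh^{-2}t_i}\ge\av{e^{-t_i^2}}$. Also $\sum_it_i^2\le2|\xi|^2+C\|J'\|^2$, where $\|J'\|$ is the operator norm, and this has mean at most $CN$. Jensen's inequality gives (ii).

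(iii) Put $\zeta=\frac12|\tilde\s|^2$ and, for two replicas, $B_{12}=\tilde\s^1\cdot\tilde\s^2$. Using the heat equation twice, and the formula for fourth cumulants,
\begin{equation}\label{second}
N\partial_u^2F=\tfrac14E\sum_{i,j}\partial_{\xi_i}^2\partial_{\xi_j}^2\log\mathcal Z=\bE\tilde\zeta^2-\tfrac12\bE B_{12}^2 .
\end{equation}
Write the exponent in $\mathcal Z$ as $a_\s\cdot z$, so that $|a_\s|^2=(1+b^2)N$. For a smooth function $\phi(z,\s)$ with compact support define, with derivatives taken in $z$,
$$w=\widetilde{\nabla\phi},\qquad L\phi=(\nabla U-\tilde a)\cdot w-\operatorname{div}w .$$
The joint law of $(z,\s)$ has density proportional to $e^{-V}$, where $V=U-\log G(\s)$ satisfies $\nabla V=\nabla U-\tilde a$ and $\nabla^2V=\nabla^2U+\av{\tilde a\otimes\tilde a}$. Integration by parts gives, for smooth $\psi$,
\begin{equation}\label{parts}
\bE[\psi L\phi]=\bE[\widetilde{\nabla\psi}\cdot w],\qquad
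\bE(L\phi)^2=\bE\Big[w\cdot\nabla^2V\,w+\sum_{k,l}\partial_kw^l\,\partial_lw^k\Big].
\end{equation}
Now $\partial_kw^l=\widetilde{\partial_k\partial_l\phi}-\av{\tilde a^kw^l}$, and the first term is symmetric in $k,l$ with zero Gibbs average. Hence, with subscripts labelling replicas,
$$\Big\langle\sum_{k,l}\partial_kw^l\,\partial_lw^k\Big\rangle\ge\av{(w_1\cdot\tilde a_2)(w_2\cdot\tilde a_1)} .$$
Setting $Q_{12}=w_1\cdot\tilde a_2+w_2\cdot\tilde a_1$, we obtain
\begin{equation}\label{boch}
\bE(L\phi)^2\ge\kappa\,\bE|w|^2+\tfrac12\bE Q_{12}^2,\qquad\bE[\tilde\zeta L\phi]=-\tfrac12\bE[B_{12}Q_{12}] .
\end{equation}
The second identity holds because $\nabla\zeta(z,\s^1)$ is the average of $-B_{12}\tilde a_2$ over $\s^2$.

We claim that $\tilde\zeta$ is an $L^2$ limit of functions $L\phi$. By \eqref{parts} all of these have zero Gibbs average. Let $\psi\in L^2$ have zero Gibbs average and be orthogonal to every $L\phi$. Then $L\psi=0$ in the sense of distributions. Since $\av{\nabla\psi}=-\av{\psi\tilde a}$, this is a system with smooth coefficients whose principal part is the Laplacian, so $\psi$ is smooth. Taking $\phi=\chi^2\psi$ in \eqref{parts}, with a cutoff $\chi(z)$, gives
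$$\bE[\chi^2|\widetilde{\nabla\psi}|^2]\le4\bE[\psi^2|\nabla\chi|^2].$$
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, we find $\widetilde{\nabla\psi}=0$. Thus $\psi=c_\s-\av c$ with constants $c_\s$. The numbers $E[G(\s)\tilde\zeta(z,\s)]$ are all equal, by gauge symmetry, and their sum is zero. So $\tilde\zeta$ is orthogonal to $\psi$, which proves the claim.

It follows that $\bE\tilde\zeta^2=\sup_\phi\{2\bE[\tilde\zeta L\phi]-\bE(L\phi)^2\}$. By \eqref{second} and \eqref{boch},
\begin{equation}\label{deficit}
N\partial_u^2F\le-\inf_\phi E\Big[\tfrac12\av{(B_{12}+Q_{12})^2}+\kappa\av{|w|^2}\Big].
\end{equation}
For fixed $z$, view $B$ and $Q$ as integral operators on $L^2(G)$. The operator $B$ has trace $\av{|\tilde\s|^2}$ and rank at most $N$. The trace norm of $Q$ is at most $2\av{|w|^2}^{1/2}\av{|\tilde a|^2}^{1/2}$. If $\Pi$ is the projection on the range of $B$, then
$$\av{|\tilde\s|^2}=\tr\Pi(B+Q)-\tr\Pi Q\le\sqrt N\av{(B_{12}+Q_{12})^2}^{1/2}+C\sqrt N\av{|w|^2}^{1/2}.$$
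So the bracket in \eqref{deficit} is at least $c\av{|\tilde\s|^2}^2/N$. By (ii) its mean is at least $cN$, and the lemma is proved. \qed

We return to the theorem, and proceed in four steps.

\emph{Step 1: choice of the reference system.} The function $F$ is even and convex in $h$, so $0\le\partial_hF\le1$ for $h\ge0$. Also $0\le\partial_uF=\bE[g_1\s_1]/(2\sqrt u)\le(2\pi u)^{-1/2}$. Hence
$$(m,h)\mapsto\big(\partial_hF(h,u(m)),\,4b^2\partial_uF(h,u(m))\big)$$
maps $[0,1]\times[0,2b/\sqrt\pi]$ continuously into itself. Let $(m_*,h_*)$ be a fixed point, and put
\begin{gather*}
s(m)=\sqrt{u(m)},\qquad s_*=s(m_*),\qquad\theta=\partial_uF(h_*,s_*^2),\\
p=F(h_*,s_*^2)-h_*m_*,\qquad\Omega=N(m-m_*)^2 .
\end{gather*}
Then $h_*=4b^2\theta\ge c$, and
\begin{equation}\label{fix}
h_*(m-m_*)=\theta\,(u(m)-s_*^2).
\end{equation}
We take $\alpha_N=(1+m_*)/2$. It is enough to show that $E\log\av{e^{\e\Omega}}\le C$ in the lattice gas, for a small $\e\in(0,1]$.

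On $\Sigma=\{\s:m\ge-\frac1{10}\}$ define $\hat X=Y+s(m)\,g\cdot\s$, and let
$$\Lambda(t)=E\log\sum_{\s\in\Sigma}e^{X+t\Omega},\qquad\hat\Lambda(t)=E\log\sum_{\s\in\Sigma}e^{\hat X+t\Omega}.$$
By \eqref{incr}, the mean square increments of $X$ and $\hat X$ differ by
$$N\big|2b^2(m-m')^2-(s(m)-s(m'))^2R\big|\le K^2N(m-m')^2$$
for a constant $K$. So if we add $Kg_0\sqrt N(m-m_*)$ to either process, with a new standard Gaussian $g_0$, its increments dominate those of the other. The added term is at most $\e\Omega+K^2g_0^2/(4\e)$. By the Sudakov--Fernique interpolation (see \cite{Ch1}), $E\log\sum_\s e^{X(\s)+c_\s}$ increases with the mean square increments of the centered Gaussian process $X$, for any constants $c_\s$. Therefore
\begin{equation}\label{SF}
\Lambda(\e)\le\hat\Lambda(2\e)+\frac{K^2}{4\e},\qquad\Lambda(0)\ge\hat\Lambda(-\e)-\frac{K^2}{4\e}.
\end{equation}

\emph{Step 2: $\hat\Lambda(-\e)\ge Np-C$.} Let $\av\cdot_*$ be the Gibbs average of the reference system at $(h_*,s_*^2)$. We have $E\av m_*=m_*$ and $E\av{g\cdot\s}_*=2Ns_*\theta$. On $\Sigma$, by \eqref{fix},
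$$\hat X=Y+\sum_i(h_*+s_*g_i)\s_i-Nh_*m_*+(s(m)-s_*)(g\cdot\s-2Ns_*\theta)-N\theta(s(m)-s_*)^2 .$$
Hence $\hat\Lambda(-\e)\ge Np+E\log\av{\mathbf 1_\Sigma e^{-\Xi}}_*$, where $\Xi=C\Omega+(g\cdot\s-2Ns_*\theta)^2/N$.

When $\av{\mathbf 1_\Sigma}_*\ge\frac12$, the last logarithm is at least $-\log2-2\av\Xi_*$ by Jensen's inequality, and $E\av\Xi_*\le C$ by Lemma~\ref{ref}(i). The opposite event has probability at most $CN^{-2}$, by the same lemma and $m_*\ge0$. On that event we keep only $\s=(1,\dots,1)$, which bounds the logarithm below by a variable of $L^2$ norm $O(N)$. Its contribution is $O(1)$ by the Cauchy--Schwarz inequality.

\emph{Step 3: $\hat\Lambda(2\e)\le Np+C$.} Let $I=[\sqrt{3/2}\,b,\sqrt7\,b]$. By Lemma~\ref{ref}(iii) there is $c_1>0$ with
\begin{equation}\label{tangent}
F(h_*,s^2)\le F(h_*,s_*^2)+\theta(s^2-s_*^2)-3c_1(s-s_*)^2,\qquad s\in I .
\end{equation}
If $\e$ is small, \eqref{fix} shows that $\hat X+2\e\Omega\le\Gamma_\s(s(m))$ on $\Sigma$, where
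$$\Gamma_\s(s)=Y+\sum_i(h_*+sg_i)\s_i-Nh_*m_*-N\theta(s^2-s_*^2)+c_1N(s-s_*)^2 .$$
This is a quadratic polynomial in $s$ with $|\Gamma_\s''|\le CN$, and $I$ contains the interval of radius $N^{-1/2}$ around $s(m)$. Jensen's inequality on that interval gives
$$e^{\Gamma_\s(s(m))}\le C\sqrt N\int_Ie^{\Gamma_\s(s)}ds .$$
We sum over $\s$, extend the sum on the right to the whole cube, and use \eqref{tangent}. With $W(s)=\log\mathcal Z(h_*,s^2)-NF(h_*,s^2)$ we get
$$\hat\Lambda(2\e)\le Np+C+E\sup_{s\in I}\big[W(s)-W(s_*)-c_1N(s-s_*)^2\big].$$
By Lemma~\ref{ref}(i), $W'(s)=\av{g\cdot\s}-E\av{g\cdot\s}$ has $L^4$ norm at most $C\sqrt N$. Let $M_k$ be the supremum of $|W(s)-W(s_*)|$ over $s\in I$ with $|s-s_*|\le2^k/\sqrt N$. Then $EM_k^4\le C16^k$, and the expected supremum above is at most
$$EM_0+\sum_{k\ge1}E(M_k-c_14^{k-1})_+\le C+C\sum_{k\ge1}\frac{16^k}{64^k}\le C .$$

\emph{Step 4: low densities.} Fix a value $m<-\frac1{10}$. By \eqref{incr}, on the configurations with this value of $m$ the increments of $X$ are dominated by those of $Y+s(0)\,g\cdot\s$. The law of the latter process is invariant under $\s\to-\s$. By \eqref{tangent} and \eqref{fix},
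$$\frac1NE\log\sum_{\s:\,\sum_i\s_i=Nm}e^{X}\le F(h_*,u(0))-h_*|m|\le p-\frac{h_*}{10}.$$
There are at most $N$ such values, and $\Omega\le4N$. For small $\e$, Gaussian concentration gives $E\log\sum_{\s\notin\Sigma}e^{X+\e\Omega}\le Np-cN$. On the other hand, \eqref{SF} and Steps 2 and 3 give
$$Np-C\le\Lambda(0)\le\Lambda(\e)\le Np+C .$$
So the variable $\log\sum_{\s\notin\Sigma}e^{X+\e\Omega}-\log\sum_{\s\in\Sigma}e^{X+\e\Omega}$ has mean at most $-cN$. Its variance is at most $CN$, hence its positive part has bounded mean. We conclude that
$$E\log\av{e^{\e\Omega}}\le\Lambda(\e)+C-\Lambda(0)\le C,$$
and the theorem is proved. \qed

\section{Upper estimate of the distance from the Gibbs measure}\label{upper}

We denote by $\mathcal D(\cdot|\cdot)$ the relative entropy.

\begin{theorem}\label{ent}
Fix $\beta>0$. In (LG) and in (SG), for all $N$ and all $q\ge0$,
$$E\big[\mathcal D(\pi|\pi_G)+\mathcal D(\pi_G|\pi)\big]\le CNe^{-2q}.$$
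\end{theorem}

\emph{Proof.} The function $\psi(t)=\log\av{e^{t(\Phi-\av\Phi)}}$ is convex and non-negative. By \eqref{Phi}, the sum of the two entropies is $\psi'(1)$, which is at most $\psi(2)$.

Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_2(\eta)=\bE_\eta\Phi(\eta)$ is non-random. Since $\bE\Phi_1=0$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{split}
E\psi(2)\le\tfrac12\log\bE e^{4\Phi_1}+\tfrac12E\log\av{e^{4(\Phi_2-\av{\Phi_2})}} .
\end{equation}
We have $|\nabla\Phi|^2\le8\sum_if'(x_i)^2$. By \eqref{MP} and \eqref{f}, with $K=1+256\beta^2$,
$$\bE_\eta e^{4\Phi_1}\le\bE_\eta\prod_i(1+\delta^2e^{-2\beta x_i})^K .$$
The product is a convex function of $x$. By \eqref{Ha} we may replace $x$ by $\bE_\eta x$ plus a centered Gaussian vector with covariance at most $8$ times the identity. By Jensen's inequality we may then take the covariance equal to $8$ times the identity, which makes the factors independent. Since $(1+\delta^2y)^K\le1+\delta^2(1+y)^K$ for $y\ge0$, each has mean at most $1+C\delta^2$. So the first term in \eqref{split} is at most $CN\delta^2$.

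In (SG) the maps $(A_{ij},\eta_i)\to(\omega_i\omega_jA_{ij},\omega_i\eta_i)$, $\omega\in\{-1,1\}^N$, preserve $\bP$ and $\Phi$. Hence $\Phi_2$ is constant and the proof is complete. In (LG), permutation symmetry gives $\Phi_2(\eta)=\phi_{|\eta|}$ for some numbers $\phi_0,\dots,\phi_N$.

\begin{lemma}\label{lip}
In (LG), $|\phi_{k+1}-\phi_k|\le C\delta$ for $0\le k<N$.
\end{lemma}

\emph{Proof.} If $k<N/2$, take $|\eta|=k$ and let $\mathcal I$ be the set of empty sites. Otherwise take $|\eta|=k+1$ and let $\mathcal I$ be the set of occupied sites. In both cases $|\mathcal I|\ge N/2$. For $i\in\mathcal I$ the density of $\bP_{\eta^i}$ with respect to $\bP_\eta$ is proportional to $e^{-\beta\Delta_i}$, so
$$\Phi_2(\eta^i)-\Phi_2(\eta)=\bE_{\eta^i}\big[\Phi(\eta^i)-\Phi(\eta)\big]+\frac{\Cov_\eta(\Phi,e^{-\beta\Delta_i})}{\bE_\eta e^{-\beta\Delta_i}} .$$
The first term is $O(\delta)$, by Lemma~\ref{oneflip} at $\eta^i$ with $w=f/\delta$ and $\lambda=0$. The denominator is at least $c$, by Jensen's inequality. By symmetry the covariance is the same for all $i\in\mathcal I$, so it equals
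$$\frac1{|\mathcal I|}\Cov_\eta\Big(\Phi,\sum_{j\in\mathcal I}e^{-\beta\Delta_j}\Big).$$
By \eqref{BL} and \eqref{mom} the two variances are at most $CN\delta^2$ and $CN$. Hence this term is $O(\delta)$ too. \qed

Let $\mathcal M\ge0$ be the logarithm in Theorem~\ref{dens}, so that $E\mathcal M\le C$. By Jensen's inequality,
$$\Big\langle\exp\frac{\e(|\eta|-\alpha_NN)^2}{N(1+\mathcal M)}\Big\rangle\le e .$$
With Lemma~\ref{lip}, this shows that $\Phi_2$ is sub-Gaussian under $\pi_G$, with variance parameter $CN\delta^2(1+\mathcal M)$. So the second term in \eqref{split} is also at most $CN\delta^2$. \qed

\section{Lower estimate of the distance from the Gibbs measure}\label{lower}

We now show that, for a given disorder, $\Phi$ does not concentrate on any scale smaller than $\delta\sqrt N$.

\begin{theorem}\label{anti}
Fix $\beta>0$. In (LG) and in (SG), for all $q\ge0$, all $\e\in(0,1]$ and every measurable function $t=t(A)$,
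$$\bP\big(|\Phi-t|\le\e\delta\sqrt N\big)\le C\e+\frac C{\e N^{1/4}} .$$
\end{theorem}

\emph{Proof.} We may assume that $N$ is large. For a constant $\lambda>0$, to be chosen below, let
$$S=\sum_i\big(e^{\lambda\Delta_i}-e^{-(\lambda+\beta)\Delta_i}\big).$$
This statistic is similar to the pseudo-likelihood score studied in \cite{Ch2}. Since $\pi_G(\eta^i)=\pi_G(\eta)e^{-\beta\Delta_i}$ and $\Delta_i(\eta^i)=-\Delta_i(\eta)$, every function $\Psi$ satisfies
\begin{equation}\label{stein}
\sum_i\av{e^{\lambda\Delta_i}D_i\Psi}=-\av{S\Psi}.
\end{equation}
Taking $\Psi=S$ and using Lemma~\ref{oneflip}, we get $\bE S^2\le CN$.

We shall apply \eqref{stein} to an increasing function of $\Phi$. By \eqref{flip} and the convexity of $f$, we have $D_i\Phi\ge a_i+b_i$, where
$$a_i=f(x_i')-f(x_i),\qquad b_i=\sum_{j\ne i}d_id_jA_{ij}f'(x_j).$$
The direct effect $a_i$ of a flip and its effect $b_i$ on the other sites have the same order, and might cancel. The weight $e^{\lambda\Delta_i}$ rules this out. Put
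$$T=\sum_ie^{\lambda\Delta_i}(a_i+b_i),\qquad\rho_i(\eta)=\sum_{j\ne i}v_{ij}\eta_j^2 .$$

\begin{lemma}\label{drift}
There is $C_0$, depending only on $\beta$, such that for all $\lambda\ge0$, $\eta$ and $i$,
$$\bE_\eta\big[e^{\lambda\Delta_i}(a_i+b_i)\big]\ge\delta\,\big(2\beta\lambda\rho_i(\eta)-C_0\big)\,\bE_\eta e^{\lambda\Delta_i}.$$
\end{lemma}

\emph{Proof.} The constants in this proof do not depend on $\lambda$. Let $\mu$ be the probability measure proportional to $e^{\lambda\Delta_i}\bP_\eta$. It has a log-concave density with respect to the Gaussian measure, and it satisfies \eqref{ibp} with $\log\pi_G(\eta)+\lambda\Delta_i$ in place of $\log\pi_G(\eta)$. Hence, for $y=x_j$ or $y=x'_j$,
$$\big|\mu(y)-\lambda E[y\Delta_i]\big|\le8\beta,$$
where $E$ is the Gaussian average at fixed $\eta$. A direct computation gives
\begin{gather*}
E[x_j\Delta_i]=2v_{ij}(d_i\eta_i)(d_j\eta_j)\ge0\qquad(j\ne i),\\
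E[x_i\Delta_i]\ge2\rho_i,\qquad -E[x_i'\Delta_i]\ge2\rho_i .
\end{gather*}
In the last line the contribution of $A_{ii}$ is zero in (SG) and non-negative in (LG). So $\mu(x_j)\ge-8\beta$ for all $j$, and \eqref{Ha} gives $\mu(e^{-\beta x_j})\le C$. By \eqref{f},
$$\mu(a_i)\ge-\delta\beta\mu(x_i')-C\delta\ge\delta(2\beta\lambda\rho_i-C).$$
Integration by parts gives
$$\mu(b_i)=\sum_{j\ne i}v_{ij}d_id_j\,\mu\Big(d_j\eta_if''(x_j)+f'(x_j)\,\partial_{ij}\log\pi_G(\eta)+2\lambda d_i\eta_jf'(x_j)\Big).$$
The terms containing $\lambda$ are non-negative, because $d_j\eta_j\le0$ and $f'<0$. The others sum to at least $-C\delta$. \qed

In (SG) we have $\rho_i\ge\rho$ for all $\eta$. In (LG) we have $\rho_i\ge\frac1{10}$ when $|\eta|\ge N/4$, and by Theorem~\ref{dens} this fails with probability at most $C/N$. We can therefore fix $\lambda$, depending only on $\beta$ and $\rho$, so that
\begin{equation}\label{meanT}
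\bP(\bE_\eta T\ge cN\delta)\ge1-\frac CN,\qquad\bE_\eta T\ge-CN\delta\quad\text{for all }\eta .
\end{equation}

For the error terms let
$$\Theta=(1+\|A\|)\max_{i,j}e^{|x_i|+|x_i'|+|A_{ij}|},$$
where $\|A\|$ is the operator norm. Since $\sum_jv_{ij}\le1$, the tail bound for Gaussian matrix series \cite{Tr} gives $E\|A\|^r\le C_r(\log N)^{r/2}$. Together with \eqref{mom}, used with large $K$, this gives $\bE\Theta^r\le C_rN^{1/4}$ for every $r$. We claim that, for some fixed $r$,
\begin{equation}\label{err}
\sum_ie^{\lambda\Delta_i}(D_i\Phi)^2+|\nabla T|^2\le C\Theta^rN\delta^2 .
\end{equation}
In checking this we let $r$ change from line to line. We have $|a_i|\le C\Theta^r\delta$ and $\sum_ib_i^2\le C\|A\|^2\sum_jf'(x_j)^2$. By Taylor's formula, $|D_i\Phi-a_i-b_i|\le C\Theta^r\delta\sum_jA_{ij}^2$, and $\sum_jA_{ij}^2\le\|A\|^2$. This bounds the first term.

For the second, regard $T$ as a function of $x$, of $x'$ and of the entries $A_{ij}$ that appear explicitly in the $b_i$. Its derivatives in $x_j$ and $x_j'$ are sums of terms bounded by
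$$C\Theta^r\delta,\qquad C\Theta^r|b_j|,\qquad C\Theta^r\delta\,\Big|\sum_{i\ne j}A_{ij}d_ie^{\lambda\Delta_i}\Big| .$$
Their squares sum to at most $C\Theta^rN\delta^2$. Each explicit derivative in $A_{ij}$ is at most $C\Theta^r\delta$, and its square enters $|\nabla T|^2$ with weight $v_{ij}$. Since $\sum_{i,j}v_{ij}\le N$, this proves \eqref{err}. In particular, by \eqref{BL},
\begin{equation}\label{concT}
\bE|T-\bE_\eta T|\le C\delta N^{5/8}.
\end{equation}

Now let $\ell=\e\delta\sqrt N$, $\Psi=\tanh((\Phi-t)/\ell)$ and $\Upsilon=\cosh^{-2}((\Phi-t)/\ell)$. Taylor's formula gives
$$D_i\Psi\ge\ell^{-1}\Upsilon\,(a_i+b_i)-\ell^{-2}(D_i\Phi)^2 .$$
By \eqref{stein} and \eqref{err},
$$\bE[\Upsilon T]\le\ell\,\bE|S|+C\ell^{-1}\delta^2N^{5/4}\le CN\delta\Big(\e+\frac1{\e N^{1/4}}\Big).$$
By \eqref{meanT} and \eqref{concT}, the left side is at least $cN\delta\,\bE\Upsilon-C\delta N^{5/8}$. Since $\Upsilon\ge\cosh^{-2}1$ when $|\Phi-t|\le\ell$, the theorem follows. \qed

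\emph{Proof of Theorem~\ref{main}.} The upper bound in \eqref{maineq} follows from Theorem~\ref{ent} and Pinsker's inequality. The inequality $1-\|\pi-\pi_G\|\ge\frac12e^{-\mathcal D(\pi|\pi_G)}$ of Bretagnolle and Huber, with Jensen's inequality, gives also
$$1-E\|\pi-\pi_G\|\ge\tfrac12e^{-CN\delta^2}.$$
So the distance can tend to one only if $\delta\sqrt N\to\infty$.

Take $t=\log\av{e^\Phi}$, so that $\pi/\pi_G=e^{\Phi-t}$, and let $\ell=\e\delta\sqrt N$. Then
$$E\|\pi-\pi_G\|=\tfrac12\bE|e^{\Phi-t}-1|\ge\tfrac12(1-e^{-\ell})\,\bP(|\Phi-t|>\ell).$$
By Theorem~\ref{anti}, the last probability is at least $\frac12$ for a small fixed $\e$ and $N\ge N_0$. This is the lower bound in \eqref{maineq}. Finally, Markov's inequality gives $\pi_G(\Phi-t>\ell)\le e^{-\ell}$, and therefore
$$1-E\|\pi-\pi_G\|=\bE\min\{1,e^{\Phi-t}\}\le2e^{-\ell}+C\e+\frac C{\e N^{1/4}} .$$
If $\delta\sqrt N\to\infty$, we let $N\to\infty$ and then $\e\to0$. \qed

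\end{document}
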